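# The Critical Dual Perturbation for Multi-Block Online Proximal-ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the alternating direction method of multipliers (ADMM) with a perturbed dual step, in which the multiplier is shrunk by a factor $1-\beta\gamma$ at each iteration. For two blocks, this device gives linear convergence and tracking for strongly convex, nonsmooth costs without rank conditions. We ask how large the perturbation must be when $n\ge3$ blocks are updated in sequence. We find the exact answer for $n=3$, for $n=4$, and for all sufficiently large $n$. The critical values of $\beta\gamma$ are approximately $0.075$, approximately $0.190$, and exactly $\frac12(3-\sec^n\frac\pi n)$, respectively. At or above the critical value, the method converges linearly for every penalty parameter and tracks slowly varying problems. Below it, the method diverges on a strongly convex quadratic program with four constraints.

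## I. Introduction

This paper deals with time-varying problems whose variables are split among $n$ subsystems:

$$
\text{(P1)}\qquad \min_{x_1,\dots,x_n}\ \sum_{i=1}^n f_i^{(k)}(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n A_i^{(k)}x_i=b^{(k)},
$$

where $k$ is the time index and the costs are strongly convex. For $n=2$, Zhang, Dall'Anese and Hong [1] proposed an online proximal-ADMM that multiplies the dual variable by

$$\rho=1-\beta\gamma .$$

Here $\beta$ is the penalty parameter and $\gamma$ is the perturbation parameter. They motivate the method by an example in which a small perturbation turns divergence into convergence. Their application is a power grid with four areas, whose variables are grouped into two blocks.

If instead the areas are updated one after another, the unperturbed method can diverge [2]. The question addressed here is whether the perturbation still restores convergence, and how much of it is needed.

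Most convergence results for multi-block ADMM restrict some other parameter. The penalty is bounded in terms of the strong convexity moduli in [3], [4]. A small dual step is used in [5], and parallel updates with large proximal terms are used in [6]. Recently, [7] showed that no range of small dual steps works for all three-block problems.

Dual perturbation was used earlier in [8], [9]. The closest result is due to Kong and Monteiro [10], who analyze the perturbed sequential method for a class that includes nonconvex, nonseparable costs. With a full dual step, their condition is $2n\rho(1+\rho)\le(1-\rho)^2$. To our knowledge, the sharp threshold for convex costs was not known for any $n\ge3$.

The contributions are as follows.

- We give an explicit number $\rho_n<1$ such that, for every $n\ge3$, the method can diverge when $\rho>\rho_n$.
- For $n=3$, $n=4$, and all $n\ge n_0$, we prove linear convergence whenever $\rho\le\rho_n$. No smoothness, rank condition, or restriction on $\beta$ is needed.
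- We deduce a tracking bound for (P1) on the same range.

The absolute constant $n_0$ is not computed. For the finitely many values $5\le n<n_0$, we only locate the critical $\rho$ between $1/(n+3)$ and $\rho_n$.

| Blocks | Sufficient $\beta\gamma$ in [10] | Critical $\beta\gamma$ for strongly convex costs |
|---|---|---|
| $3$ | $\approx0.883$ | $\approx0.075$ |
| $4$ | $\approx0.906$ | $\approx0.190$ |
| large $n$ | $1-\frac1{2n}+O(n^{-2})$ | $\frac12(3-\sec^n\frac\pi n)=1-\frac{\pi^2}{4n}+O(n^{-2})$ |

*Table I. Perturbation required by the sequential method.*

The proofs draw on several existing ideas. We use Zames–Falb multipliers [11] and a homotopy argument in the style of [12]. Quadratic constraints of this kind were applied to optimization algorithms in [13], [14]. The dual description of a sweep is that of Dykstra's algorithm; see [15]. The curve that defines $\rho_n$ is the known boundary of the set of Bargmann invariants (see [16] and its references), and our counterexample uses the vectors of [17] that attain it. The main new step is the construction of block-dependent multipliers that are valid all the way up to this boundary.

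Section II states the assumptions and Section III the algorithm. Section IV presents the results, and Section V interprets them for multi-area systems. Proofs are in the Appendix.

## II. Problem Formulation

We omit the time index when the data are frozen, and write $Ax=\sum_iA_ix_i$. All spaces are finite-dimensional. The imaginary unit is $\iota$, and complex inner products are linear in the first argument.

**Assumption 1.** Each $f_i=f_{i,0}+f_{i,1}$ is $\mu$-strongly convex, with $\mu>0$. The function $f_{i,0}$ is closed, proper and convex. The function $f_{i,1}$ is convex and has an $L_i$-Lipschitz gradient.

Local constraint sets can be included in $f_{i,0}$, and $f_{i,1}=0$ is allowed. As in [1], the target is the solution $z^*=(x^*,\lambda^*)$ of the perturbed optimality conditions

$$
A_i^T\lambda^*\in\partial f_i(x_i^*)\quad(1\le i\le n),\qquad Ax^*-b+\gamma\lambda^*=0. \tag{1}
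$$

This solution exists and is unique, since $x^*$ minimizes $\sum_if_i(x_i)+\|Ax-b\|^2/(2\gamma)$.

If (P1) has a primal-dual solution $(x^{\rm opt},\lambda^{\rm opt})$, strong monotonicity gives the familiar bias bound (cf. [8])

$$
\mu\|x^*-x^{\rm opt}\|^2\le\gamma\langle\lambda^{\rm opt}-\lambda^*,\lambda^*\rangle\le\frac\gamma4\|\lambda^{\rm opt}\|^2. \tag{2}
$$

## III. Multi-Block Proximal-ADMM with Perturbations

Fix $\beta>0$ and $\rho=1-\beta\gamma\in[0,1)$. Iteration $k$ computes, for $i=1,\dots,n$ in order,

$$
\begin{aligned}
x_i^{k}=\arg\min_u\ & f_{i,0}(u)+\langle\nabla f_{i,1}(x_i^{k-1})-\rho A_i^T\lambda^{k-1},u\rangle+\tfrac12\|u-x_i^{k-1}\|_{P_i}^2\\
&+\frac\beta2\Big\|\sum_{j<i}A_jx_j^{k}+A_iu+\sum_{j>i}A_jx_j^{k-1}-b\Big\|^2,
\end{aligned}\tag{3a}
$$

and then

$$
\lambda^{k}=\rho\lambda^{k-1}-\beta(Ax^{k}-b). \tag{3b}
$$

We write this as $z^k=T(z^{k-1})$. The online version uses the map $T^{(k)}$ built from the data at time $k$.

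**Assumption 2.** The proximal matrices are symmetric and satisfy $P_i\succeq12L_iI$.

Taking $f_{i,1}=0$ and $P_i=0$ gives exact block minimization. Taking $P_i=\alpha_i^{-1}I-\beta A_i^TA_i$ gives the proximal gradient steps of [1], and Assumption 2 becomes $\alpha_i\le(\beta\|A_i\|^2+12L_i)^{-1}$. The constant $12$ has not been optimized.

To see the role of $\rho$, introduce the intermediate multipliers

$$
g_i^k=\lambda^k+\beta\sum_{j>i}A_j(x_j^k-x_j^{k-1}),\qquad 0\le i\le n. \tag{4}
$$

Given (3b), step (3a) is equivalent to

$$
A_i^Tg_i^k-P_i(x_i^k-x_i^{k-1})-\nabla f_{i,1}(x_i^{k-1})\in\partial f_{i,0}(x_i^k). \tag{5}
$$

A sweep ends at $g_n^k=\lambda^k$, and the next one starts at $g_0^{k+1}=\lambda^k+\rho(\lambda^k-\lambda^{k-1})$. Thus $\rho$ acts as momentum between sweeps.

As a toy example, take $f_i=0$, $P_i=0$ and $b=0$. Let $A_i$ be a unit normal to the line at angle $\pi i/n$ in the plane. Then $g_i^k$ is the projection of $g_{i-1}^k$ onto that line, and for $k\ge2$,

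$$
\lambda^{k+1}=-\cos^n(\pi/n)\big((1+\rho)\lambda^k-\rho\lambda^{k-1}\big).
$$

This recursion is unstable when $1+2\rho>\sec^n(\pi/n)$. For large $n$, it turns out to be the worst case.

## IV. Convergence Analysis

For $\eta\in[-\pi,\pi]$, define

$$
q=1+\rho+\rho e^{\iota\eta},\qquad R=|q|,\qquad \Psi=\eta+\arg q.
$$

Let $\rho_n$ be the largest $\rho\in[0,1]$ for which

$$
\cos\frac\Psi n\ \ge\ R^{1/n}\cos\frac\pi n\qquad\text{for all }\eta\in[0,\pi]. \tag{6}
$$

The largest value exists because the condition is closed and holds at $\rho=0$. Numerical evaluation of (6) gives $\rho_3\approx0.925$ and $\rho_4\approx0.810$. The proofs do not use these decimals.

**Theorem 1.** *There is an absolute constant $n_0$ such that the following statements hold for all $n\ge3$, $\beta>0$ and $\rho\in[0,1)$.*

*(a) If $\rho>\rho_n$, there is a static problem on which (3) diverges from almost every initial point. It has four constraints, $x_i\in\mathbb R^2$, $A_i^TA_i=I$, $P_i=0$, and $f_i=f_{i,0}=\frac\mu2\|\cdot\|^2$ for some $\mu>0$.*

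*(b) Suppose that $\rho\le\rho_n$, and that $n\in\{3,4\}$ or $n\ge n_0$. Then, for every static problem satisfying Assumptions 1 and 2,*

$$
\|z^k-z^*\|\le Cr^k\|z^0-z^*\|. \tag{7}
$$

*The constants $C$ and $r<1$ depend only on $n,\rho,\beta,\mu$ and upper bounds on $\|A_i\|$ and $\|P_i\|$. The same conclusion holds for every $n\ge3$ if $\rho\le1/(n+3)$.*

*(c) One has $1/(n+3)\le\rho_n<1$. For $n\ge n_0$,*

$$
\rho_n=\frac12\Big(\sec^n\frac\pi n-1\Big).
$$

In the example of part (a), exact minimization coincides with the proximal gradient step of size $1/\beta$. The threshold is therefore sharp for both versions of the algorithm.

For the online method we need a bound on the variation of the data.

**Assumption 3.** Assumptions 1 and 2 hold at all times with the same $\mu$. The quantities $\|A_i^{(k)}\|$, $\|P_i^{(k)}\|$ and $\|z^{*,(k)}\|$ are uniformly bounded, and

$$\|T^{(k+1)}(z)-T^{(k)}(z)\|\le\sigma(1+\|z\|)\qquad\text{for all }k,z.$$

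For instance, the last inequality holds with $\sigma=O(\delta)$ if the $f_{i,0}$ are fixed, the matrices and $b$ change by at most $\delta$ per step, and $\nabla f_{i,1}(u)$ changes by at most $\delta(1+\|u\|)$. Unlike the drift assumption in [1], it also restricts how the costs vary.

**Corollary 1.** *Let $n$ and $\rho$ be as in Theorem 1(b), and let Assumption 3 hold. There are constants $\sigma_0>0$ and $C$, independent of $\sigma$, such that for $\sigma\le\sigma_0$,*

$$
\limsup_{k\to\infty}\|z^k-z^{*,(k)}\|\le C\sigma.
$$

*Remark.* Stability on quadratic problems does not in general imply stability on convex problems; the heavy-ball method is a standard counterexample [13]. For the values of $n$ in Theorem 1(b), the two thresholds coincide for (3). Nonsmooth costs and local constraints require no extra perturbation.

## V. Application to Multi-Area Systems

Consider the four-area grid of [1]. Assign each area's setpoints, boundary flows and slack variables to one block, and suppose that its cost is strongly convex in all of them. Then $\beta\gamma\ge1-\rho_4\approx0.190$ ensures tracking of slow variations, whatever the ranks of the sensitivity matrices. No smaller value is valid for all four-block problems.

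The threshold also limits the benefit of keeping a multiplier. The choice $\beta\gamma=1$ is the quadratic penalty method. At the same $\beta$, the critical perturbation improves the bound on $\|x^*-x^{\rm opt}\|$ in (2) by the factor $(1-\rho_n)^{-1/2}$. This factor is about $3.6$ for three areas and $2.3$ for four, but only $1+\pi^2/(8n)+O(n^{-2})$ for many areas.

## VI. Conclusion

A sufficiently large dual perturbation stabilizes sequential multi-block ADMM, and an arbitrarily small one does not. We have determined the exact amount needed for three blocks, four blocks, and all sufficiently large numbers of blocks. We conjecture that (6) is also sufficient for the finitely many remaining values of $n$.

## Appendix

Throughout, write

$$s=1-w,\qquad p(w)=w(1+\rho-\rho w)=1-s(1-\rho w).$$

On the unit circle we put $w=-e^{\iota\eta}$. Then $\arg s=\eta/2$, $q=1+\rho s$, and $p(w)=-Re^{\iota\Psi}$.

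### A. Proof of Theorem 1(a)

Since $\rho>\rho_n$, inequality (6) fails at some $\eta\in[0,\pi)$. For $0<r\le1$, let $w=-re^{\iota\eta}$ and $\zeta=(-p(w))^{-1/n}$, using the principal branch. The argument of $-p(w)$ lies in $[0,\pi)$, so $|\arg\zeta|<\pi/n$.

At $r=1$ we have $\operatorname{Re}\zeta<\cos(\pi/n)$, while $\operatorname{Re}\zeta\to\infty$ as $r\to0$. Fix $r<1$ with $\operatorname{Re}\zeta=\cos(\pi/n)$. Then $\zeta=ce^{-\iota\pi/n}+(1-c)e^{\iota\pi/n}$ for some $c\in(0,1)$. The unit vectors

$$
a_i=\big(\sqrt c\,e^{\iota\pi i/n},\ \sqrt{1-c}\,e^{-\iota\pi i/n}\big)\in\mathbb C^2
$$

satisfy $a_n=-a_0$ and $\langle a_{i-1},a_i\rangle=\zeta$.

Let $A_i:\mathbb C\to\mathbb C^2$ be a linear isometry onto $a_i^\perp$, and set $G_i=\zeta^ia_i$. Then $G_0=p(w)G_n$ and $G_{i-1}-G_i\in a_i^\perp$. We can therefore define $e_i$ by $\beta sA_ie_i=G_{i-1}-G_i$. Summing over $i$ gives $\beta Ae=-(1-\rho w)G_n$.

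Identify $\mathbb C$ with $\mathbb R^2$, and take $f_i=0$, $P_i=0$, $b=0$. The sequence $x^k=w^{-k}e$, $\lambda^k=w^{-k}G_n$ satisfies (3b). By (4), $g_i^k=w^{-k}G_i$ is orthogonal to the range of $A_i$, so (5) holds too. The iteration matrix thus has spectral radius at least $1/r>1$.

With $f_i=\frac\mu2\|\cdot\|^2$, this matrix depends continuously on $\mu\ge0$. Its spectral radius still exceeds one for small $\mu>0$. All orbits starting outside a proper subspace are then unbounded. ∎

### B. A sufficient condition for linear convergence

Call functions $N_1,\dots,N_n$ on $\{|w|=1,\ w\ne1\}$ a *certificate* if, with $M_i=sN_i$, the following conditions hold.

- **(C1)** $M_i(w)=\sum_{j\in\mathbb Z\setminus\{0\}}m_{ij}(1-w^j)$, where the $m_{ij}\ge0$ are summable and $m_{i1}>0$.
- **(C2)** $\sup|M_i|\le12\inf\operatorname{Re}N_i$.
- **(C3)** For every $w$ and all complex $G_0,\dots,G_n$ with $G_0=p(w)G_n$,
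$$Q:=\sum_{i=1}^n\operatorname{Re}\big[N_i(w)(G_i-G_{i-1})\overline{G_i}\big]\ge0.$$

Condition (C3) extends to vectors by summing over coordinates.

**Lemma 1.** *If a certificate exists, then (7) holds under Assumptions 1 and 2.*

*Proof.* Constants below depend only on the certificate and the quantities listed in Theorem 1(b). Since $f_{i,0}+\frac{L_i}2\|\cdot\|^2$ is $\mu$-strongly convex, so is each subproblem (3a). Hence $T$ is Lipschitz with such a constant. By (1) and (5), it fixes $z^*$.

*Step 1: an inequality for each block.* Put

$$e^k=x^k-x^*,\qquad \Delta^k=x^k-x^{k-1},\qquad \xi_i^k=A_i^T(g_i^k-\lambda^*)-P_i\Delta_i^k,$$

and $\varphi_i(y)=f_i(x_i^*+y)-f_i(x_i^*)-\langle\lambda^*,A_iy\rangle$. Then $\varphi_i\ge0$ and $\varphi_i(0)=0$.

By (5), convexity, and the descent lemma for $f_{i,1}$, the function

$$y\mapsto\varphi_i(y)-\varphi_i(e_i^k)-\langle\xi_i^k,y-e_i^k\rangle$$

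is bounded below by $-\frac{L_i}2\|\Delta_i^k\|^2$. It is $\mu$-strongly convex and vanishes at $e_i^k$. Evaluating it at the midpoint of $y$ and $e_i^k$ gives, for $k\ge1$,

$$
\langle\xi_i^k,e_i^k-y\rangle\ge\varphi_i(e_i^k)-\varphi_i(y)+\frac\mu4\|e_i^k-y\|^2-L_i\|\Delta_i^k\|^2. \tag{8}
$$

*Step 2: a bound for square-summable orbits.* Suppose $\sum_k\|z^k-z^*\|^2<\infty$. Taking $y=0$ in (8) shows that $\sum_{k\ge1}\varphi_i(e_i^k)<\infty$.

Let $\bar e^k=e^k$ for $k\ge1$ and $\bar e^k=0$ otherwise. Define

$$\hat e(w)=\sum_{k\ge1}e^kw^k,\qquad X^2=\sum_{k\ge1}\|e^k\|^2,\qquad X_0=\|z^0-z^*\|,$$

and

$$
G_i=-\frac{\beta A\hat e}{1-\rho w}+\beta s\sum_{j>i}A_j\hat e_j.
$$

By (3b) and (4), the transforms of $(g_i^k-\lambda^*)_{k\ge1}$ and $(\Delta^k)_{k\ge1}$ differ from $G_i$ and $s\hat e$ by $O(X_0)$, uniformly in $w$. Also,

$$
G_{i-1}-G_i=\beta sA_i\hat e_i,\qquad G_0=p(w)G_n. \tag{9}
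$$

Apply (8) with $y=\bar e_i^{\,k-j}$ and weight $m_{ij}$, and with $y=0$ and weight $\varepsilon>0$. Sum over $k\ge1$, $j$ and $i$. The function values contribute a nonnegative amount, because $\sum_{k\ge1}\varphi_i(\bar e_i^{\,k-j})\le\sum_{k\ge1}\varphi_i(e_i^k)$.

Keep only the strong convexity terms from $j=1$ and from $y=0$. Write $m=\min_im_{i1}$ and $\bar m_i=\sum_jm_{ij}$, and let $\int$ denote the mean over the circle. Parseval's identity gives

$$
\begin{aligned}
\frac\mu4\int(m|s|^2+\varepsilon)\|\hat e\|^2\le{}&\sum_i\int\operatorname{Re}\big[(M_i+\varepsilon)\langle A_i\hat e_i,G_i\rangle\big]\\
&-\sum_i\int|s|^2\Big[\big(\operatorname{Re}N_i+\tfrac\varepsilon2\big)\|\hat e_i\|_{P_i}^2-(\bar m_i+\varepsilon)L_i\|\hat e_i\|^2\Big]\\
&+O\big(X_0(X_0+X)\big).
\end{aligned}
$$

Here we used $\operatorname{Re}s=|s|^2/2$.

Since $\bar m_i=\int M_i$, the bracket in the second line is nonnegative by (C2) and Assumption 2. By (9) and (C3), the terms containing $M_i$ in the first line have a nonpositive sum. Finally, $\operatorname{Re}(1-\rho w)^{-1}>0$ implies

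$$\sum_i\operatorname{Re}\langle A_i\hat e_i,G_i\rangle\le C_1|s|\,\|\hat e\|^2$$

for a constant $C_1>0$.

Choose $\varepsilon=\mu^2m/(8C_1^2)$, so that $\varepsilon C_1|s|\le\frac\mu4m|s|^2+\frac{\varepsilon\mu}8$. We obtain $X^2=O(X_0(X_0+X))$, and hence $X=O(X_0)$. Using (3b) for the dual errors gives

$$
\sum_{k\ge0}\|z^k-z^*\|^2\le C_2\|z^0-z^*\|^2. \tag{10}
$$

The same bound applies to every tail of the orbit. Thus $\|z^K-z^*\|^2\le C_2\|z^k-z^*\|^2$ for $k\le K$. Summing over $k<K$, with $K=\lceil16C_2^2\rceil$, yields

$$
\|T^K(z^0)-z^*\|\le\tfrac14\|z^0-z^*\|. \tag{11}
$$

*Step 3: every orbit is square-summable.* For $\chi\ge0$, let $T_\chi$ be the iteration obtained by adding $\frac\chi2\|u-x_i^*\|^2$ to each $f_{i,0}$. This changes neither $z^*$ nor the constants above. Comparing the optimality conditions of the subproblems, block by block, gives

$$
\|T_\chi(z)-T_{\chi'}(z)\|\le C|\chi-\chi'|\,\|z-z^*\|.
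$$

For large $\chi$, the subproblems are $\chi$-strongly convex, so $\|T_\chi(z)-z^*\|\le(\rho+C/\chi)\|z-z^*\|$. All orbits of $T_\chi$ are then square-summable.

Whenever $T_\chi$ has this property, it satisfies (11) for all $z^0$. The comparison above and the uniform Lipschitz bound then give (11) for $T_{\chi'}$ with $\frac12$ in place of $\frac14$, provided $|\chi-\chi'|\le\delta_0$. Here $\delta_0>0$ is independent of $\chi$. So $T_{\chi'}$ has the property too.

Finitely many such steps reach $\chi=0$. Thus (11) holds for $T$ and every $z^0$, which implies (7). ∎

### C. Construction of the certificates

We first simplify (C3). Suppose $N_i=c_ie^{-\iota\psi_i}$, with $c_i>0$ and $\sum_i\psi_i=\Psi$. Set

$$
c_0=\frac{c_n}{R^2},\qquad t_i=\sqrt{\frac{c_i}{c_{i-1}}},\qquad h_i=\sqrt{c_i}\,e^{\iota(\psi_1+\dots+\psi_i)}G_i.
$$

The constraint $G_0=p(w)G_n$ becomes $h_0=-h_n$, and

$$
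Q=\sum_{i=1}^n\big(\cos\psi_i\,|h_i|^2-t_i\operatorname{Re}h_{i-1}\bar h_i\big). \tag{12}
$$

Let $\tau_i=(i-\frac12)/n$. Under $h_0=-h_n$, the form $\sum_i\operatorname{Re}h_{i-1}\bar h_i$ has eigenvectors $(e^{\iota\pi l\tau_i})_i$ and eigenvalues $\cos(\pi l/n)$, for odd $l\in(-n,n]$. This gives the classical discrete Wirtinger inequality

$$
\sum_i\operatorname{Re}h_{i-1}\bar h_i\le\cos\frac\pi n\sum_i|h_i|^2. \tag{13}
$$

**Lemma 2.** *If $n\in\{3,4\}$ and (6) holds, a certificate exists.*

*Proof.* Take

$$N_i=s^{-2/n}\,q^{(i-2)/n}\,\bar q^{\,(i-1)/n}.$$

Then $\psi_i=\Psi/n$, $c_i=|s|^{-2/n}R^{(2i-3)/n}$ and $t_i=R^{1/n}$. Condition (C3) follows from (6), (12) and (13).

Since $|s|\le2$, $1\le R\le3$ and $|\Psi|\le\pi$,

$$\frac{\sup|M_i|}{\inf\operatorname{Re}N_i}\le\frac{2\cdot3^{|2i-3|/n}}{\cos(\pi/n)}\le12.$$

This is (C2).

For (C1), put $r_0=\rho/(1+\rho)$. Then $M_i$ is a positive multiple of $F(w)H(\bar w)$, where

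$$
F(w)=(1-w)^{1-2/n}(1-r_0w)^{(i-2)/n},\qquad H(w)=(1-r_0w)^{(i-1)/n}.
$$

Write $F=1-\sum_{j\ge1}F_jw^j$ and $H=1-\sum_{j\ge1}H_jw^j$.

The function $F$ is analytic off $[1,\infty)$ and is $O(|w|)$ at infinity. On the upper side of the cut, its argument is $-\pi(n-2)/n$ or $-\pi(n+i-4)/n$. Both lie in $[-\pi,0]$, because $n\ge3$ and $1\le i\le4$. Cauchy's formula gives

$$
F_j=\frac1\pi\int_1^\infty|\operatorname{Im}F(u+\iota0)|\,u^{-j-1}\,du .
$$

The only exception is $n=i=4$, $j=1$, where the circle at infinity adds $\sqrt{r_0}$. Hence the $F_j$ are positive and nonincreasing, with sum $1-F(1)=1$. Likewise, the $H_j$ are nonnegative and nonincreasing, with sum $1-H(1)<1$.

We now use a discrete form of Vigon's argument for products of Wiener–Hopf factors [18]. For $j\ge1$, the coefficients of $w^j$ and $w^{-j}$ in $F(w)H(\bar w)$ are, respectively,

$$
-F_j+\sum_{l\ge1}F_{j+l}H_l<0,\qquad -H_j+\sum_{l\ge1}H_{j+l}F_l\le0.
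$$

The coefficients are absolutely summable, and their sum is $F(1)H(1)=0$. This proves (C1). ∎

The last argument needs $i\le4$. For many blocks we use a different family, whose phase also varies along the sweep.

**Lemma 3.** *For all sufficiently large $n$, a certificate exists whenever $1\le1+2\rho\le\sec^n(\pi/n)$.*

*Proof.* Define $\vartheta\in[0,1]$ by $1+2\rho=\sec^{n\vartheta}(\pi/n)$. Take $N_i=c_ie^{-\iota\psi_i}$, for $1\le i\le n$, with

$$
t=\Big(\frac{\cos(\Psi/n)}{\cos(\pi/n)}\Big)^{\vartheta},\qquad c_i=t^{2i-n-1},\qquad \psi_i=\frac{\Psi+B_i\sin\eta}n,\qquad B_i=\tfrac35\cos2\pi\tau_i.
$$

Since $\sum_iB_i=0$, we have $\sum_i\psi_i=\Psi$.

Note that $\rho=\vartheta\pi^2/(4n)+O(n^{-2})$. Taylor expansion gives the following estimates in $C^2[-\pi,\pi]$, uniformly in $i$ and $\vartheta$:

$$
\begin{gathered}
\Psi=\eta+O(n^{-1}),\qquad n\log R=\tfrac{\vartheta\pi^2}4(1+\cos\eta)+O(n^{-1}),\\
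n^2\log t=\tfrac\vartheta2(\pi^2-\eta^2)+O(n^{-1}).
\end{gathered}\tag{14}
$$

*Step 1: conditions (C1) and (C2).* By (14), $N_i=1+\nu/n+O(n^{-2})$ in $C^2$, where

$$
\nu=\tfrac y2(\pi^2-\eta^2)-\iota(\eta+B_i\sin\eta),\qquad y=\vartheta(2\tau_i-1)\in[-1,1].
$$

In particular, (C2) holds for large $n$.

The Fourier coefficients of $M_i$ are real, by conjugate symmetry. Denote the coefficient of $w^j$, $j\ne0$, by $-m_{ij}$. Then $m_{i1}=1+O(1/n)$.

For $j\ne0$, the coefficient of $w^j$ in $\nu$ is $\nu_j=1/j-y/j^2$, with an additional term $\pm B_i/2$ when $j=\pm1$. The remainder $s\cdot O(n^{-2})$ in $M_i$ vanishes at $\eta=\pm\pi$. Two integrations by parts therefore give

$$
n\,m_{ij}=\nu_{j-1}-\nu_j+O\big(1/(nj^2)\big),\qquad j\notin\{0,1\}.
$$

For $j\ge3$ or $j\le-2$,

$$
\nu_{j-1}-\nu_j=\frac1{j(j-1)}\Big(1-y\,\frac{2j-1}{j(j-1)}\Big)\ge\frac1{6j(j-1)}.
$$

For $j=2$ and $j=-1$, the difference is $\frac12(1+B_i)\mp\frac34y$. With $\tau=\min(\tau_i,1-\tau_i)$, this is at least

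$$
\tfrac1{20}+\tfrac32\tau-\tfrac35\sin^2\pi\tau\ge\tfrac1{20},
$$

because $\sin^2u\le\frac34u$ for $u\ge0$.

For large $n$, all the $m_{ij}$ are thus positive and summable. As $M_i$ is continuous on the circle and vanishes at $w=1$, (C1) follows.

*Step 2: reduction of (C3).* We have $t_i=t$ for $i\ge2$ and $t_1=Rt^{1-n}$. By (12),

$$
\frac ntQ=E+\frac1n\sum_iV_i|h_i|^2+W\operatorname{Re}h_0\bar h_1, \tag{15}
$$

where

$$
E=n\sum_i\Big(\cos\frac\pi n\,|h_i|^2-\operatorname{Re}h_{i-1}\bar h_i\Big),\qquad
V_i=n^2\Big(\frac{\cos\psi_i}t-\cos\frac\pi n\Big),\qquad
W=n\Big(1-\frac R{t^n}\Big).
$$

Put $\kappa=\eta\sin\eta$ and $S=\frac12(\pi^2\sin^2\frac\eta2-\eta^2)$. These functions satisfy

$$
\sin^2\eta\le\kappa\le\min\Big\{\frac{\pi^2-\eta^2}2,\ \frac52\Big\},\qquad \frac\kappa2\le S\le3,\qquad S=O(\kappa). \tag{16}
$$

The upper bounds follow from $\kappa\le|\eta|(\pi-|\eta|)$ and $S\le\min\{\frac34\eta^2,\frac12(\pi^2-\eta^2)\}$. For the lower bound on $S$, put $u=|\eta|/2$. Then

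$$2S-\kappa=4\sin^2u\,\Big(\frac{\pi^2}4-\frac{u^2}{\sin^2u}-u\cot u\Big).$$

The expansion $u\cot u=1-\sum_{j\ge1}d_ju^{2j}$ has $d_j>0$. Hence $u^2/\sin^2u+u\cot u=2+\sum_j(2j-2)d_ju^{2j}$ is increasing. It equals $\pi^2/4$ at $u=\pi/2$, which proves $2S\ge\kappa$.

An even function that is $O(1/n)$ in $C^2$ and vanishes at $0$ and $\pm\pi$ is pointwise $O(\kappa/n)$. At these three points, $R=t^n$ and $\psi_i=\Psi/n$. So (14) gives

$$
W=\vartheta S+O(\kappa/n), \tag{17}
$$

$$
\frac{n^2}t\Big(\cos\psi_i-\cos\frac\Psi n\Big)=-B_i\kappa-\tfrac12B_i^2\sin^2\eta+O(\kappa/n).
$$

Also, $e^u-1\ge u$ implies

$$
\begin{aligned}
n^2\Big(\frac{\cos(\Psi/n)}t-\cos\frac\pi n\Big)&\ge(1-\vartheta)\,n^2\cos\frac\pi n\,\log\frac{\cos(\Psi/n)}{\cos(\pi/n)}\\
&=(1-\vartheta)\big(1+O(n^{-1})\big)\frac{\pi^2-\eta^2}2.
\end{aligned}
$$

The error is relative because the logarithm vanishes at $\eta=\pm\pi$. Adding the last two estimates and using (16), we get

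$$
V_i\ge\kappa\big(1-\vartheta-Y_i-o(1)\big),\qquad Y_i=B_i+\tfrac12B_i^2,\quad |Y_i|\le0.78. \tag{18}
$$

Here and below, $o(1)$ tends to zero as $n\to\infty$, uniformly in all other variables.

*Step 3: positivity of (15).* Use the norm $\|h\|_n^2=\frac1n\sum_i|h_i|^2$. Decompose $h=u+v$, where

$$u_i=\sqrt2\,(u_c\cos\pi\tau_i+u_s\sin\pi\tau_i)$$

contains the modes $l=\pm1$ and $v$ contains the rest. Then $\|u\|_n^2=|u_c|^2+|u_s|^2$, and $E$ depends only on $v$.

In this norm, the eigenvalues of $E$ are $E_l=n^2(\cos\frac\pi n-\cos\frac{\pi l}n)$. They satisfy $E_l\ge2l^2-\pi^2/2$ and tend to $\pi^2(l^2-1)/2$. By dominated convergence, $\sum_{|l|\ge3}E_l^{-1}\to\pi^{-2}$. For large $n$, using Cauchy–Schwarz for the second bound, we conclude that

$$
\|v\|_n^2\le E/39,\qquad \max_i|v_i|^2\le E/9. \tag{19}
$$

Trigonometric orthogonality gives $\frac1n\sum_iY_i|u_i|^2=0.39|u_c|^2-0.21|u_s|^2$. The terms involving $v$ are at most

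$$1.56\|u\|_n\|v\|_n+0.78\|v\|_n^2\le0.1\|u\|_n^2+7\|v\|_n^2.$$

Therefore

$$
\frac1n\sum_iY_i|h_i|^2\le0.49|u_c|^2-0.11|u_s|^2+\tfrac7{39}E. \tag{20}
$$

For $j=0,1$, write $h_j=\sqrt2u_c+v_j'$, so that $v_j'=v_j+O(\|u\|_n/n)$. Then

$$
\begin{aligned}
\operatorname{Re}h_0\bar h_1&=\Big|\sqrt2u_c+\frac{v_0'+v_1'}2\Big|^2-\Big|\frac{v_0'-v_1'}2\Big|^2\\
&\ge|u_c|^2-\frac{|v_0'|^2+|v_1'|^2}2\ \ge\ |u_c|^2-\frac E8-o(1)\|u\|_n^2.
\end{aligned}\tag{21}
$$

By (19), we also have $|h_0h_1|=O(\|u\|_n^2+E)$. Substituting (16)–(21) into (15) gives

$$
\begin{aligned}
\frac ntQ\ge{}&\Big(1-\frac38-\frac{35}{78}-o(1)\Big)E\\
&+\kappa\Big(0.51-\frac\vartheta2-o(1)\Big)|u_c|^2+\kappa\big(1.11-\vartheta-o(1)\big)|u_s|^2.
\end{aligned}
$$

For large $n$, all three parentheses are positive for every $\vartheta\in[0,1]$. This proves (C3). ∎

**Lemma 4.** *If $\rho\le1/(n+3)$, then $N_i\equiv1$ is a certificate.*

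*Proof.* Conditions (C1) and (C2) are immediate. Since $|p|^2=1+\rho(1+\rho)|s|^2$ and $|1-p|\ge(1-\rho)|s|$, Cauchy–Schwarz gives

$$
2Q=\sum_i|G_i-G_{i-1}|^2+|G_n|^2-|G_0|^2\ge\Big(\frac{(1-\rho)^2}n-\rho(1+\rho)\Big)|s|^2|G_n|^2.
$$

The right side is nonnegative for $\rho\le1/(n+3)$. ∎

### D. Proof of Theorem 1(b) and (c)

We first show that (6) holds for every $\rho\le\rho_n$. For $\rho\in[0,1]$ and $\eta\in[0,\pi)$,

$$\partial_\eta\Psi=1+\operatorname{Re}(\rho e^{\iota\eta}/q)>0.$$

Thus $\Psi$ increases from $0$ to $\pi$ and can replace $\eta$ as the variable in (6). Differentiating $\log R+\iota\Psi=\iota\eta+\log q$ gives

$$
\frac{\partial\log R}{\partial\rho}\Big|_{\Psi\text{ fixed}}=\frac{(1+3\rho)(1+\cos\eta)}{R^2\,\partial_\eta\Psi}\ge0.
$$

So (6) is preserved when $\rho$ decreases. Lemmas 1 and 2 now prove (b) for $n=3,4$.

Setting $\eta=0$ in (6) gives $1+2\rho_n\le\sec^n(\pi/n)$. Lemmas 1 and 3 therefore prove (b) for large $n$. They also give convergence at $1+2\rho=\sec^n(\pi/n)$. By part (a), this $\rho$ cannot exceed $\rho_n$, which proves the formula in (c).

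In the same way, Lemmas 1 and 4 prove the last claim of (b), and part (a) then gives $\rho_n\ge1/(n+3)$.

Finally, take $\rho=1$ and $\eta=\pi-\omega$. Then $\Psi=\pi+O(\omega^3)$, while $R=1+\omega^2+O(\omega^4)$. Inequality (6) fails for small $\omega>0$, so $\rho_n<1$. ∎

### E. Proof of Corollary 1

The frozen maps satisfy (11) with a common $K$ and have a common Lipschitz constant. Consider a composition of $K$ maps with time indices in $[k,k+K]$. Replacing its factors one at a time shows that its value at $z$ differs from $(T^{(k)})^K(z)$ by at most $C\sigma(1+\|z-z^{*,(k)}\|)$.

If $C\sigma\le\frac14$, that value is consequently within

$$\tfrac12\|z-z^{*,(k)}\|+C\sigma$$

of $z^{*,(k)}$. Applying this to $(T^{(k+1)})^K$ at its fixed point gives $\|z^{*,(k+1)}-z^{*,(k)}\|\le2C\sigma$. Applying it to the online iterates then gives, for every $k$,

$$
\|z^{k+K}-z^{*,(k+K)}\|\le\tfrac12\|z^k-z^{*,(k)}\|+(2K+1)C\sigma.
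$$

Iterating this inequality proves the claim. ∎
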